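# Separating power indices: weighted voting games where one index is easy and the other is hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Power indices describe how much control each agent has over a joint decision. The Banzhaf and Shapley–Shubik indices count the same coalitions, and differ only in the importance they attach to coalition sizes. Bachrach et al. asked whether there is a domain in which one of them can be computed in polynomial time while the other is hard. We show that this happens in both directions within weighted voting games with weights given in binary. When the weights form a fixed number of doubling sequences, the Banzhaf index can be computed in polynomial time. With just two such sequences, the Shapley–Shubik index is #P-hard, and is NP-hard to approximate within a factor of $2^{n^{1-\epsilon}}$, for $n$ agents and any fixed $\epsilon>0$. Conversely, we construct an efficiently recognizable class of weighted voting games in which the Shapley–Shubik indices of all agents can be computed in polynomial time, while the Banzhaf index is hard in both of these senses. We also show that any two #P functions are, up to polynomial-time equivalence, the two indices on some such class.

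**Keywords** Power indices · Weighted voting games · Banzhaf power index · Shapley–Shubik power index · Semivalues · Hardness of approximation

## 1 Introduction

Groups of agents often make decisions by weighted voting. Each agent holds a weight, and a proposal passes when the total weight of its supporters reaches a quota. An agent's weight can be a poor guide to its influence, so influence is measured by a *power index*. The standard choices are the Banzhaf index [4] and the Shapley–Shubik index [16].

Both indices are hard to compute in general. Bachrach et al. [3] showed that a single sampling method approximates either one to within a small additive error. They closed their paper by asking whether some domain allows one index to be computed in polynomial time while the other remains hard.

There are reasons to expect a negative answer for weighted voting. The two indices vanish for the same agents, and they order the agents in the same way. The usual dynamic programs compute both at once. There are also general reductions from the Banzhaf index to the Shapley–Shubik index, which we discuss in Sect. 3.

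We show that the answer is positive in both directions. All our games are weighted voting games with $n$ agents and weights given in binary. Below, *hard* means both #P-hard to compute exactly and NP-hard to approximate within a factor of $2^{n^{1-\epsilon}}$, for every fixed $\epsilon>0$.

Our first domain is simple to describe. A *chain* is a sequence of weights $a,2a,4a,\ldots,2^{k-1}a$. If the weights form a fixed number of chains, the Banzhaf index can be computed in polynomial time (Theorem 2). The Shapley–Shubik index is hard already for two chains. In fact, we classify all semivalues with efficiently computable rational coefficients on this domain. Apart from adding two degenerate values, the Banzhaf index is the only one that escapes hardness (Theorem 3).

For the opposite direction we construct a class of games, recognizable in polynomial time, in which the Shapley–Shubik index of *every* agent can be computed in polynomial time and the Banzhaf index is hard (Theorem 5). The construction places an arbitrary circuit inside a voting game. It uses secret sharing to ensure that the power of the agents reveals only a few chosen statistics of the circuit's output.

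Two consequences follow. First, the complexities of the two indices can be prescribed separately, as those of any two #P functions (Theorem 6). Second, knowing one index is of almost no help in approximating the other. The two always agree within a factor of $2^n$, but achieving a factor of $2^{n^{1-\epsilon}}$ is NP-hard even when the exact values of one index for all agents are supplied (Corollary 1).

### 1.1 Structure of the paper

Section 2 gives definitions, and Sect. 3 reviews earlier work. Section 4 treats games whose weights form chains. Section 5 shows how to hide a computation in a weighted voting game, and Sect. 6 derives the remaining separations. Section 7 lists some open questions.

## 2 Model and definitions

### 2.1 Weighted voting games

A weighted voting game consists of a set $I$ of $n$ agents, positive integer weights $w_i$, and an integer quota $q$ with $1\le q\le\sum_i w_i$. A coalition $S\subseteq I$ has value $v(S)=1$ if $\sum_{i\in S}w_i\ge q$, and value $0$ otherwise. A *swing* for agent $i$ is a coalition $S\not\ni i$ with $v(S)=0$ and $v(S\cup\{i\})=1$.

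A class of games is *recognizable* if membership can be decided in polynomial time from the weights and the quota. A number $x$ approximates $y$ *within a factor of* $A$ if $y/A\le x\le Ay$.

### 2.2 The Banzhaf index, the Shapley–Shubik index, and other semivalues

A probability measure $\xi$ on $[0,1]$ defines a *semivalue* [8] $\psi$, with coefficients $p_n(k)=\int t^k(1-t)^{n-1-k}\,d\xi(t)$, by

$$\psi_i(v)=\sum_{S\not\ni i}p_n(|S|)\,[v(S\cup\{i\})-v(S)]=\sum_{S\ni i}p_n(|S|-1)v(S)-\sum_{S\not\ni i}p_n(|S|)v(S). \tag{1}$$

This formula is linear in $v$, and we also apply it to arbitrary real functions of coalitions. We consider only semivalues whose coefficients are rational and computable in time polynomial in $n$.

The Banzhaf index $\beta$ corresponds to the point mass at $1/2$, so $p_n(k)=2^{1-n}$. The Shapley–Shubik index $sh$ corresponds to the uniform measure, so $p_n(k)=k!\,(n-1-k)!/n!$. It satisfies the *efficiency* identity $\sum_i sh_i(v)=v(I)-v(\emptyset)$.

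Comparing coefficients shows that every weighted voting game satisfies

$$\beta_i/n\;\le\; sh_i\;\le\;2^{n-1}\beta_i/n. \tag{2}$$

## 3 Related work

Computing either index in weighted voting games is #P-hard [7,15]. Even deciding whether an agent has a swing is NP-complete [14,15], which rules out multiplicative approximation for general games unless P = NP. That argument cannot separate the indices, because they vanish together. The guarantees of [3] are additive, so they are consistent with all our hardness results.

Both indices can be computed in polynomial time when the weights are polynomially bounded [13]. Any separation must therefore use large weights. Other tractable cases, such as few distinct weights or rapidly growing weights, are studied in [2,6]. Our algorithm for chains is a direct application of Barvinok's theorem [5].

The closest earlier result is due to Aziz, Lachish, Paterson and Savani [1]. They showed that, for what they call reasonable representations of simple games, a polynomial algorithm for the Shapley–Shubik index yields one for the Banzhaf index. Kara, Olteanu and Suciu [11] proved that Shapley values and model counting are equivalent for classes of Boolean functions closed under a substitution operation. These reductions evaluate the index on larger games derived from the input. Our Theorem 5 shows that some closure assumption is needed, even for weighted voting, unless #P functions are computable in polynomial time.

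Fried [9] studies which games can be distinguished by semivalues. That question concerns information rather than computation. We know of no earlier class of weighted voting games in which one of the two indices is polynomial for all agents and the other is #P-hard.

We borrow three ideas. The relation between carries and digit sums in Sect. 4.2 goes back to Kummer [12]. The masking in Sect. 5.1 is a simplified form of the private circuits of Ishai, Sahai and Wagner [10]. Packing several equations into the digits of large weights is standard in reductions to subset sum.

## 4 Power indices in chain games

An *$r$-chain game* is a weighted voting game whose agents can be partitioned into at most $r$ groups, each having weights $a,2a,\ldots,2^{k-1}a$ for some $a$ and $k$.

These games are recognizable. Scan the weights in increasing order, and append each weight $w$ to a chain ending in $w/2$ whenever there is one. This produces the fewest possible chains.

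### 4.1 Computing the Banzhaf index

**Theorem 1 (Barvinok [5])** *For every fixed $d$, the number of integer points in a polytope in $\mathbb R^d$, given by rational linear inequalities, can be computed in polynomial time.*

**Algorithm 1** *ChainBanzhaf(i):*

1. Remove agent $i$, splitting its chain into at most two chains. Let the resulting chains have first weights $a_j$ and lengths $k_j$.
2. Count the integer vectors $u$ with $0\le u_j\le 2^{k_j}-1$ and $q-w_i\le\sum_j a_ju_j\le q-1$.
3. Return this count divided by $2^{n-1}$.

**Theorem 2** *For every fixed $r$, Algorithm 1 computes the Banzhaf index in $r$-chain games in polynomial time.*

*Proof* Binary expansion matches the subsets of chain $j$ with the integers $0\le u_j<2^{k_j}$, and the subset matched with $u_j$ has weight $a_ju_j$. So Step 2 counts the swings of $i$. The dimension is at most $r+1$, and Theorem 1 applies. □

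Other semivalues also depend on the size of a swing, which is the number of ones in the binary expansions of the $u_j$. We now show that this quantity can encode a hard problem.

### 4.2 Encoding a graph in binary digits

Let $s(x)$ be the number of ones in the binary expansion of $x\ge0$. Each carry in an addition lowers this number by one. Hence $s(x+y)\le s(x)+s(y)$, with equality exactly when $x$ and $y$ have no one in a common position.

Let $H$ be a graph on the vertices $1,\ldots,h$, and give vertex $i$ the position $\sigma_i=2hi^2+i$. The positive differences $\sigma_j-\sigma_i$ are distinct: such a difference determines $j-i$ by reduction modulo $2h$, and then determines $j+i$.

Put $k=\sigma_h+1$ and $M=2^k+\sum_i2^{\sigma_i}$. Let $D$ be the set of differences $\sigma_j-\sigma_i$ over the edges $\{i,j\}$ with $i<j$. For $0\le u<2^k$, define

$$P(u)=\big[s(M-u)+s(u)-s(M)\big]+\sum_{d\in D}\big[2s(u)-s((1+2^d)u)\big],$$

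$$e(u)=(k+1)P(u)+k-s(u).$$

**Lemma 1** *The minimum of $e$ is $k-\alpha(H)$, where $\alpha(H)$ is the independence number. The minimizers correspond one-to-one to the maximum independent sets of $H$. Also, $e(0)=k$.*

*Proof* Every bracket in $P$ is nonnegative. The first vanishes exactly when the ones of $u$ lie in positions $\sigma_i$, so that $u$ encodes a vertex set. In that case, the bracket of an edge vanishes exactly when the set does not contain both endpoints.

Thus $P(u)=0$ exactly when $u$ encodes an independent set, and then $e(u)=k-s(u)$. In all other cases $e(u)\ge k+1$. □

**Lemma 2** *Given $H$ and $R\ge1$, one can compute integers $k_0$ and $k_1=O(Rh^8)$ with the following property. For every $n\ge2k_1$, one can construct in time polynomial in $n$ a 2-chain game with $n$ agents and an agent $\star$ whose swings correspond one-to-one to the integers $0\le u<2^k$. The swing corresponding to $u$ has size $k_0+R\,e(u)\le k_1$.*

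*Proof* We use the following affine functions of $u$, which we call blocks:

$$u,\qquad M-u,\qquad 2^k-1-u,\qquad 2^{2k}-1-(1+2^d)u\quad(d\in D).$$

All take values in $[0,2^{2k})$. Their digit sums are $s(u)$, $s(M-u)$, $k-s(u)$ and $2k-s((1+2^d)u)$, respectively. So there is a list of $O(Rh^5)$ blocks, with repetitions, whose digit sums add up to $R\,e(u)$ plus a known constant.

Append one more copy of $2^k-1-u$, and call the resulting list $\ell_0,\ldots,\ell_{B-1}$. Then

$$s(u)+\sum_j s(\ell_j(u))=k_0+R\,e(u)$$

for a known $k_0$. Concatenate the blocks:

$$z(u)=\sum_j2^{2kj}\ell_j(u)=Q-au.$$

The coefficient of $u$ is $-1$ in the last block, and has absolute value below $2^{2k}$ in every block. Hence $a\ge1$.

Let $k_1=k+2kB$ and $l=n-k-1$, so $l\ge2kB$. Take the chains $1,2,\ldots,2^l$ and $2a,4a,\ldots,2^ka$, with quota $2Q+1$. Let $\star$ be the agent of weight $1$.

A swing for $\star$ is a pair of integers $0\le z<2^l$ and $0\le u<2^k$ with $2z+2au=2Q$. Every $u$ has exactly one partner, namely $z(u)$. The size of this swing is $s(u)+s(z(u))=k_0+R\,e(u)$, and it is at most $k+2kB$. □

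### 4.3 Hardness of the Shapley–Shubik index and other semivalues

**Lemma 3** *Suppose that $\xi((0,\tfrac12))>0$. There are constants $\theta<1$ and $\Lambda\ge3$, with $\Lambda$ an integer, such that $0<p_n(j+1)\le\theta\,p_n(j)$ whenever $n=\Lambda k_1$ and $0\le j<k_1$.*

*Proof* Choose $0<t_0<t_1<t_2<1/2$ with $\gamma=\xi([t_0,t_1])>0$. For $j\le k_1$ we have $p_n(j)\ge\gamma t_0^{k_1}(1-t_1)^n>0$. Splitting the integral at $t_2$ gives, for $j<k_1$,

$$p_n(j+1)\le\frac{t_2}{1-t_2}\,p_n(j)+(1-t_2)^{n-2k_1}.$$

The last term divided by $p_n(j)$ is at most

$$\frac1\gamma\left[\frac{1}{t_0(1-t_2)^2}\left(\frac{1-t_2}{1-t_1}\right)^{\Lambda}\right]^{k_1}.$$

This tends to $0$ as $\Lambda$ grows, uniformly in $k_1\ge1$. Since $t_2/(1-t_2)<1$, the claim follows. □

**Theorem 3 (Dichotomy for chain games)** *Let $\psi$ be a semivalue with measure $\xi$, whose coefficients are rational and computable in polynomial time.*

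1. *If $\xi$ is supported on $\{0,\frac12,1\}$, then $\psi$ can be computed in polynomial time in $r$-chain games, for every fixed $r$.*
2. *Otherwise, computing $\psi$ in 2-chain games is #P-hard, and approximating it within a factor of $2^{n^{1-\epsilon}}$ is NP-hard for every fixed $0<\epsilon<1$.*

*In particular, the Shapley–Shubik index falls under the second case.*

*Proof* In the first case, $\psi_i$ is a fixed combination of $v(\{i\})$, $\beta_i$ and $1-v(I\setminus\{i\})$, so Theorem 2 applies.

For the second case, replacing $q$ by $\sum_iw_i-q+1$ keeps the chains and replaces each swing of $i$ by its complement in $I\setminus\{i\}$. This has the effect of reflecting $\xi$ about $1/2$. We may therefore assume that $\xi((0,\frac12))>0$.

Apply Lemma 2 with $R=h^{\lceil9/\epsilon\rceil}$ and $n=\Lambda k_1$. Then $n^{1-\epsilon}=O(R/h)$ and $k=o(R)$. For all sufficiently large $h$,

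$$\theta^{-R}2^{-k}>2^{2n^{1-\epsilon}}. \tag{3}$$

Put $\tau_j=p_n(k_0+Rj)$ for $0\le j\le k$. Since $e(0)=k$, all these arguments are at most $k_1$, and Lemma 3 gives $\tau_{j+1}\le\theta^R\tau_j$.

Let $j^*=k-\alpha(H)$, and let $X$ be the number of maximum independent sets. By Lemmas 1–3,

$$\psi_\star=\sum_u p_n(k_0+R\,e(u))=\tau_{j^*}(X+\eta),\qquad 0\le\eta\le2^k\theta^R<1.$$

Also $\psi_\star\in[\tau_{j^*},2^k\tau_{j^*}]$. By (3), the intervals $[\tau_j,2^k\tau_j]$ are separated by factors exceeding $2^{2n^{1-\epsilon}}$. So an approximation within $2^{n^{1-\epsilon}}$ determines $\alpha(H)$, which is NP-hard to compute.

The exact value also determines $X=\lfloor\psi_\star/\tau_{j^*}\rfloor$. Counting independent sets is #P-hard [17]. It reduces to counting maximum independent sets by attaching a new leaf to every vertex. □

## 5 Hiding a computation in a weighted voting game

The opposite separation requires a game that contains a hard computation, although the Shapley–Shubik index of no agent reveals its result. This includes the agents that represent the intermediate steps.

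We start from a circuit that samples an integer $J$ from uniform input bits. We build a game in which every agent's index is the expectation of a function of $J$ drawn from a space of dimension at most seven. We then choose the distribution of $J$ so that these expectations are known for one index and hard to find for the other.

Throughout this section, $J$ takes values in $\{-2,\ldots,N+2\}$, and $M$ is the least power of two exceeding $N+4$. The circuit outputs $J\bmod M$ in binary. Its size $s$ counts its inputs and its NAND gates.

### 5.1 Masking a circuit

A *program* has some *free* bits and a sequence of *steps*. A step has a modulus $K\in\{2,4\}$ and an integer affine form $\ell$ in the free bits and previously defined bits. We require $0\le\ell<16K$ for all assignments to those bits. The step defines one or two new bits, the binary digits of $\ell\bmod K$.

A *run* chooses the free bits uniformly and independently, and performs the steps.

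**Lemma 4** *From the circuit one can construct in polynomial time a program with $O(s+\log M)$ bits, and an affine form $\ell^*$ in those bits with values in $[0,3M)$. A random run determines a variable $J$ with the prescribed distribution, such that:*

1. *$\ell^*\equiv-J\pmod M$;*
2. *the expectation of any product of at most two program bits is computable in polynomial time;*
3. *each individual program bit is independent of $J$.*

*Proof* Extend the circuit with uniform inputs $R_1,R_2\in\{0,\ldots,M-1\}$. Let it output the bits of $R_1$, $R_2$ and $R_3=(-J-R_1-R_2)\bmod M$. Any two of $R_1,R_2,R_3$ are uniform, independent, and jointly independent of $J$. Write $x$ for the whole input of the extended circuit.

Represent every wire by five bits, its *shares*, whose sum modulo 2 is the value of the wire. For an input wire, take five free bits and define the input to be their parity.

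For a NAND gate with input shares $a_1,\ldots,a_5$ and $b_1,\ldots,b_5$, first perform the 25 steps $(a_i+b_j)\bmod4$. Their high bits are $d_{ij}=a_ib_j$. Then take four new free bits $c_1,\ldots,c_4$, and perform the step

$$c_5=\Big(1+\sum_{i,j}d_{ij}+c_1+c_2+c_3+c_4\Big)\bmod2.$$

The form is at most $30$, and $c_1,\ldots,c_5$ are shares of the gate's value.

Finally, for each output wire, add a step computing the parity of its shares. Let $\ell^*=R_1+R_2+R_3$, written in terms of these output bits. This gives the first claim.

Given $x$, the share vectors of different wires are independent, and each is uniform subject to its parity. So any four distinct shares are uniform, independent, and jointly independent of $x$.

Every program bit is either a function of at most two shares or an output bit. A product of two bits of the first kind involves at most four shares, so its expectation can be found by enumeration. Bits of the first kind are independent of $x$, and hence of $J$ and of the output bits. The output bits are uniform and pairwise independent, and each is independent of $J$. This proves the other two claims. □

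### 5.2 Checking a program by threshold tests

We check a step by a linear equation, which needs a slack term to absorb the quotient $\lfloor\ell/K\rfloor$. The following slack is chosen so that each of its bits depends only affinely on that quotient.

**Lemma 5** *Let $Z=X+X'+16z_0-15$, where $X$ and $X'$ are four-bit numbers and all nine bits are uniform and independent. For $Q\in\{0,\ldots,15\}$ we have $\Pr[Z=Q]=1/32$. Given $Z=Q$, each bit of $X$ and $X'$ has mean $1/2$, and $z_0$ has mean $Q/16$.*

*Consequently, on $\{0,\ldots,16\}$, the function $\Pr[Z<Q]$ is affine in $Q$, and $\Pr[Z<Q,\ z=1]$ is a polynomial of degree at most two for each of the nine bits $z$.*

*Proof* For each $X'$, the equation $X+16z_0=Q+15-X'$ has exactly one solution. So there are 16 solutions, among which $X'$ is uniform. The same holds for $X$ by symmetry. We have $z_0=1$ exactly when $X'<Q$. Summing these probabilities over the values below $Q$ gives the last statement. □

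Let $y\in\{0,1\}^m$ consist of the program bits, nine slack bits for each step, nine more slack bits forming $Z^*$, and any number of unused bits. There is an absolute constant $C_1$ such that every $m\ge C_1(s+\log M)$ is possible. From now on, *all* coordinates of $y$ are uniform and independent.

For step $t$, let $U_t$ be the number formed by the bits that it defines, and let $Z_t$ be its slack. For $0\le c\le N$, put

$$\lambda_t=\ell_t-U_t-K_tZ_t,\qquad \lambda^*=\ell^*+c-MZ^*.$$

Define $F(y,c)=1$ if the first nonzero $\lambda_t$ is positive, or if all $\lambda_t$ vanish and $\lambda^*\ge0$. Otherwise let $F(y,c)=0$. Put $\kappa=\prod_t1/(32K_t)$.

**Lemma 6** *For $0\le c<N$,*

$$\mathbb E[F(y,c+1)-F(y,c)]=\frac{\kappa}{32}\Pr[J=c+1]. \tag{4}$$

*For every $i$ and $0\le c\le N$, each of $\mathbb E[F(y,c)y_i]$ and $\mathbb E[F(y,c)(1-y_i)]$ has the form*

$$e_0+e_1\mathbb E[J]+e_2\mathbb E[J^2]+e_3\Pr[J>c]+e_4\mathbb E[J\,\mathbf 1_{J>c}]. \tag{5}$$

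*The coefficients are rational, do not depend on $c$, and are computable in polynomial time.*

*Proof* Write $\ell_t=K_tQ_t+r_t$ with $0\le r_t<K_t$. Then $\lambda_t=0$ exactly when $Z_t=Q_t$ and $U_t=r_t$. This has probability $1/(32K_t)$, whatever the earlier bits are. Also, $\lambda_t>0$ exactly when $Z_t<Q_t$, or when $Z_t=Q_t$ and $U_t<r_t$.

Let $A_t$ be the event that all tests before $t$ give zero. Its probability is known, and conditioning on it leaves the free bits uniform.

Condition on $A_t$ and on the free bits, and consider the run that these free bits generate. The bits defined before step $t$ agree with this run. Each earlier slack is conditioned on $Z_{t'}=Q_{t'}$. All remaining coordinates are still uniform and independent.

For every step, $r_t$ and $Q_t=(\ell_t-r_t)/K_t$ are affine functions of the bits of the run. By Lemma 5, the conditional mean of every coordinate $y_i$ is therefore affine in the run.

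*A decision at step $t$.* The conditional probability of $\lambda_t>0$ is

$$\Pr[Z<Q_t]+\frac{r_t}{32K_t},$$

which is affine in the run. We claim that the conditional probability of $\{\lambda_t>0,\ y_i=1\}$ has degree at most two in the run. There are three cases.

- If $y_i$ belongs to neither $U_t$ nor $Z_t$, the two events are conditionally independent, and we get a product of two affine functions.
- If $y_i$ is a bit $z$ of $Z_t$, we get $\Pr[Z<Q_t,z=1]+\Pr[Z=Q_t,z=1]\,r_t/K_t$. Lemma 5 applies.
- If $y_i$ is a bit of $U_t$, we get $\frac12\Pr[Z<Q_t]+\frac1{32}\Pr[U_t<r_t,\ y_i=1]$. The last term is a function of $r_t$, which has at most two bits.

By Lemma 4, the expectations of all these polynomials are computable. They do not involve $c$, so they contribute only to $e_0$.

*A decision at the final test.* All the tests $\lambda_t$ give zero with probability $\kappa$. Condition on this event and on the free bits. Then $F=1$ exactly when $Z^*\le Q^*$, where

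$$Q^*=\Big\lfloor\frac{\ell^*+c}{M}\Big\rfloor=\frac{\ell^*+J}{M}-\mathbf 1_{J>c}\in\{0,1,2,3\}. \tag{6}$$

Here we used $\ell^*\equiv-J\pmod M$ and $|c-J|<M$. Increasing $c$ by one increases $Q^*$ by $\mathbf 1_{J=c+1}$, which proves (4).

The conditional probability of $F=1$ is affine in $Q^*$. If $y_i$ is a bit of $Z^*$, the conditional probability of $\{F=1,\ y_i=1\}$ has degree at most two in $Q^*$. Otherwise it is an affine function of $Q^*$ times an affine function of the run.

Substitute (6) and expand. Terms involving only program bits have computable expectations. A term consisting of one program bit times a function of $J$ factors, by the third claim of Lemma 4. The functions of $J$ that occur are $J$, $J^2$, $\mathbf 1_{J>c}$ and $J\mathbf 1_{J>c}$. This gives (5) for $\mathbb E[F]$ and $\mathbb E[Fy_i]$, and hence for their difference. □

### 5.3 The game and its power indices

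Let $n=2m+N$. Fix either of the two indices, and write $p=p_n$ for its coefficients. For integers $j$, define

$$Y(j)=\binom{N-1}{j-1}p(m+j-1),\qquad T(j)=\sum_{0\le c\le N,\ c<j}\binom Nc p(m+c),$$

where $Y(j)=0$ unless $1\le j\le N$. Let

$$\mathcal V=\operatorname{span}\{1,\ j,\ j^2,\ T,\ jT,\ Y,\ jY\}.$$

The space $\mathcal V$ depends on the index, but not on the circuit.

**Theorem 4 (Hiding a computation)** *Given the circuit, $N\ge1$ and $m\ge C_1(s+\log M)$, one can construct in time polynomial in $n$ a weighted voting game with $n=2m+N$ agents. It has $N$ designated agents of weight $1$, called small agents. For each of the two indices:*

1. *the index of a small agent is $2^{m-5}\kappa\,\mathbb E[Y(J)]$;*
2. *the index of any agent is $\mathbb E[f(J)]$ for a function $f\in\mathcal V$ that can be computed in polynomial time.*

*Proof* Introduce two agents $i^+$ and $i^-$ for each coordinate of $y$, and $N$ small agents. For a coalition $S$, let $y_i$ and $\bar y_i$ indicate the membership of $i^+$ and $i^-$. Let $c$ be the number of small agents in $S$. Consider the ordered list of affine forms

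$$y_1+\bar y_1-1,\ \ldots,\ y_m+\bar y_m-1,\quad \lambda_1,\lambda_2,\ldots,\quad\lambda^*.$$

Choose an integer $B$ exceeding, for each form, the sum of the absolute values of its constant and its agents' coefficients. Multiply the forms by decreasing powers of $B$, ending with $B^0$, and add them. The sum has the sign of the first nonzero form. Declare $S$ winning if the sum is nonnegative.

Each agent's first nonzero coefficient is $+1$, so all weights are positive integers. The small agents have weight $1$. The first form shows that $\emptyset$ loses and $I$ wins. This defines the game $v$.

Call $S$ *regular* if it contains exactly one agent from each pair. Write $v=v_0+v_1$, where $v_1$ equals $F(y,c)$ on regular coalitions and vanishes elsewhere.

The function $v_0$ is a sum of $m$ indicators. The $i$-th requires exactly one agent from each of the first $i-1$ pairs, and both agents from pair $i$. Coalitions of this kind can be counted by size, with any given agent present or absent, using powers of two and binomial coefficients. By (1), the indices of $v_0$ are computable in polynomial time. They are zero for small agents.

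For $v_1$, the index of a small agent is

$$2^m\sum_{c=0}^{N-1}\binom{N-1}{c}p(m+c)\,\mathbb E[F(y,c+1)-F(y,c)].$$

Together with (4), this proves the first claim. By (1), the index of $i^+$ in $v_1$ is

$$2^m\sum_{c=0}^N\binom Nc\Big(p(m+c-1)\,\mathbb E[F(y,c)y_i]-p(m+c)\,\mathbb E[F(y,c)(1-y_i)]\Big).$$

For $i^-$, exchange $y_i$ and $1-y_i$. Define $T^+$ like $T$, with $p(m+c-1)$ in place of $p(m+c)$. By (5), these indices are expectations of computable combinations of $1,j,j^2,T,jT,T^+$ and $jT^+$.

It remains to show that $T^+\in\operatorname{span}\{T,Y\}$. For the Banzhaf index, $T^+=T$.

For the Shapley–Shubik index, apply efficiency to the indicator of the regular coalitions with $c<j$. This function vanishes on $\emptyset$ and on $I$. Each of the $2m$ paired agents receives $2^{m-1}(T^+(j)-T(j))$, and each small agent receives $-2^mY(j)$. These amounts sum to zero, so $T^+=T+(N/m)Y$. □

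### 5.4 Making one index independent of the computation

Now let $N=2g+1$ with $g\ge1$. For the chosen index, put $\gamma=p(m+g)/p(m)$. For the Banzhaf index, $\gamma=1$. For the Shapley–Shubik index, $\gamma$ equals

$$\rho=\prod_{i=0}^{g-1}\frac{m+i+1}{m+2g-i}\le\exp\Big(-\sum_{i=0}^{g-1}\frac{2g-2i-1}{n}\Big)=e^{-g^2/n}. \tag{7}$$

**Lemma 7** *For either index, one can compute in polynomial time an integer-valued function $\nu$ supported on $\{-2,-1,0,1,g+1,N,N+1,N+2\}$, with values of $O(N\log n)$ bits, such that $\sum_j\nu(j)f(j)=0$ for all $f\in\mathcal V$ and*

$$\nu(g+1)>0,\qquad \nu(1)=\nu(N)=-\tfrac12\tbinom{2g}{g}\gamma\,\nu(g+1).$$

*Proof* Start with $\nu(g+1)=1$ and the stated values at $1$ and $N$. We have $Y(1)=Y(N)=p(m)$ and $Y(g+1)=\binom{2g}g\gamma\,p(m)$. Also, $g+1$ is the midpoint of $1$ and $N$. So $\nu$ annihilates $Y$ and $jY$.

At $N+1$ and $N+2$, the function $Y$ vanishes and $T$ has the same positive value. We can therefore choose $\nu$ at these two points to annihilate $T$ and $jT$ as well.

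At $-2,-1,0$, both $Y$ and $T$ vanish. Choose $\nu$ at these three points to annihilate $1,j,j^2$, by solving a Vandermonde system.

For both indices, the ratios $p(m+c)/p(m)$ with $0\le c\le N$ can be written over a common denominator, using integers at most $n^N$. We have solved a linear system of constant size whose entries, after scaling, have $O(N\log n)$ bits. Cramer's rule and clearing denominators finish the proof. □

Let $\varphi$ be a Boolean circuit of size $|\varphi|$, and let $\mu$ be the fraction of inputs that it accepts. Set

$$g=\max(|\varphi|^2,g_0),\qquad N=2g+1,\qquad m=g\lceil\log_2g\rceil^2,$$

where $g_0$ is a sufficiently large absolute constant.

**Lemma 8** *For $\psi\in\{\beta,sh\}$, one can construct from $\varphi$ in polynomial time a weighted voting game $G_\psi(\varphi)$ with $n=2m+N$ agents such that:*

1. *each of the two indices of each agent equals $A+A'\mu$, with $A$ and $A'$ computable in polynomial time;*
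2. *for the index $\psi$, we have $A'=0$ for every agent;*
3. *for a small agent, and positive numbers $C,C'$ computable in polynomial time,*

$$\beta_i=C\,(\mu+(1-\mu)\rho)\ \text{ in }G_{sh}(\varphi),\qquad sh_i=C'\,(\mu\rho+1-\mu)\ \text{ in }G_\beta(\varphi).$$

*Proof* Take $\nu$ from Lemma 7 for the index $\psi$, and split it into positive and negative parts $\nu^+$ and $\nu^-$. Since $\nu$ annihilates constants, these parts have the same total mass $\Sigma$. Let $b=\lceil\log_2\Sigma\rceil$.

Partition $\{0,\ldots,\Sigma-1\}$ into intervals of lengths $\nu^+(j)$, labeled by $j$. Make a second partition in the same way using $\nu^-$.

To sample $J$, choose a uniform input $x$ for $\varphi$ and a uniform $b$-bit number $\omega$. If $\omega\ge\Sigma$, output $0$. Otherwise output the label of $\omega$ in the first partition if $\varphi(x)=1$, and its label in the second if $\varphi(x)=0$.

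This needs a constant number of comparisons, so the sampler has size $O(|\varphi|+N\log n)=O(g\log g)$. For large $g_0$, our choice of $m$ satisfies the hypothesis of Theorem 4. Let $G_\psi(\varphi)$ be the resulting game.

For every function $f$,

$$\mathbb E[f(J)]=(1-\Sigma2^{-b})f(0)+2^{-b}\sum_j\nu^-(j)f(j)+\mu\,2^{-b}\sum_j\nu(j)f(j).$$

Theorem 4 now gives the first claim, and Lemma 7 gives the second.

For the third, let $p'$ be the coefficients of the other index. Among the possible values of $J$, only $1$, $g+1$ and $N$ contribute to the index of a small agent. That index is therefore a known positive multiple of

$$\mu\,p'(m+g)+(1-\mu)\,\gamma\,p'(m).$$

If $\psi=sh$, then $p'$ is constant and $\gamma=\rho$. If $\psi=\beta$, then $\gamma=1$ and $p'(m+g)=\rho\,p'(m)$. □

## 6 Separating the two indices

To make our classes recognizable, we use a simple device. Multiplying all weights and the quota by a positive integer does not change a game. The games above have smallest weight $1$, so we multiply by an integer that encodes the input of the construction. An algorithm can then read that input from the smallest weight, rebuild the game, and compare.

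**Theorem 5** *There is a recognizable class of weighted voting games in which the Shapley–Shubik indices of all agents can be computed exactly in polynomial time, while the Banzhaf index is #P-hard to compute and NP-hard to approximate within a factor of $2^{n^{1-\epsilon}}$, for every fixed $0<\epsilon<1$.*

*Proof* Take the games $G_{sh}(\varphi)$, scaled by the code of $\varphi$. Lemma 8 gives the algorithm for the Shapley–Shubik indices.

Since $\rho<1$, the Banzhaf index of a small agent determines $\mu$, and hence the number of inputs accepted by $\varphi$. This proves #P-hardness.

If $\varphi$ is unsatisfiable, that index equals $C\rho$. Otherwise it is at least $C2^{-|\varphi|}\ge C2^{-\sqrt g}$. We have $n=\Theta(g\log^2g)$, so by (7) the ratio between these two values is at least

$$\exp\big(g^2/n-\sqrt g\big)=\exp\big(\Omega(n/\log^4n)\big).$$

For large $n$ this exceeds $2^{2n^{1-\epsilon}}$. An approximation within $2^{n^{1-\epsilon}}$ therefore decides satisfiability. □

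The two directions can be combined to prescribe both complexities.

**Theorem 6 (Independence of the two indices)** *For any two functions $f_1,f_2\in\#\mathrm P$, there is a recognizable class of weighted voting games in which computing the Shapley–Shubik index is polynomial-time Turing equivalent to $f_1$, and computing the Banzhaf index is polynomial-time Turing equivalent to $f_2$.*

*Proof* For $a\in\{1,2\}$ and each string $z$, one can construct in polynomial time a circuit $\varphi_{a,z}$ accepting exactly $f_a(z)$ inputs. Take all the games $G_\beta(\varphi_{1,z})$ and $G_{sh}(\varphi_{2,z})$, scaled by the code of $(a,z)$.

Apply Lemma 8. In a game of the second kind, the Shapley–Shubik indices can be computed directly. In a game of the first kind they can be computed from $f_1(z)$, and the index of a small agent determines $f_1(z)$. The argument for the Banzhaf index exchanges the two kinds. □

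Finally, suppose that one index has already been computed, and that we wish to estimate the other.

**Corollary 1** *Suppose that a weighted voting game is given together with the exact values of one of the two indices for all agents. The other index of a given agent can be approximated within a factor of $2^n$ in polynomial time. For every fixed $0<\epsilon<1$, approximating it within a factor of $2^{n^{1-\epsilon}}$ is NP-hard, and computing it exactly is #P-hard. This holds whichever index is supplied.*

*Proof* The upper bound follows from (2). For the lower bounds, the reduction computes the supplied values itself. It uses Theorems 2 and 3 when the Banzhaf index is supplied, and Theorem 5 when the Shapley–Shubik index is supplied. □

## 7 Conclusions and future research

We have answered the question of [3] in both directions within weighted voting. Either index can be exactly computable for all agents while the other is hard even to approximate, and their exact complexities can be those of any two #P functions.

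The two directions differ in character. Chain games are defined by a simple condition on the weights, whereas the class in Theorem 5 is built for the purpose of the proof. It would be interesting to find a simply described family of weights for which only the Shapley–Shubik index is tractable.

Theorem 3 classifies semivalues on one domain. We do not know which other pairs of semivalues can be separated as in Theorem 5. Finally, Corollary 1 leaves open whether one index can be converted into the other within a factor of $2^{o(n)}$ in polynomial time.
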